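\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\opt}{opt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\title{Instance-Optimal Explicit Approximations of a Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the optimal value of a kernel SVM must rise, in the worst case over labels, when the kernel is replaced by $D$ explicit features. Earlier results bound this error from above, by the average distance of the data to a subspace or by a spectral norm. We determine it for \emph{every} kernel, data set and regularization parameter, up to a factor $O(\epsilon^{-4})$ in the error and a factor of about $1+\epsilon$ in $D$. The bound is attained by ``factor features'', a reweighted and trimmed kernel PCA whose weights minimize a convex function. On $m$ examples, the subspaces favored by the earlier bounds can be worse by a factor of order $\sqrt m$, even for the Gaussian kernel.
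\end{abstract}

\section{Introduction}

Linear support vector machines (SVMs) are far cheaper to train and evaluate than their kernelized counterparts. It has therefore become common to replace a kernel by a short list of explicit features. The features are usually chosen without looking at the labels, so that one representation can serve many prediction tasks.

\citet{CKS11} bounded the price of this replacement. Suppose that the features are an orthogonal projection of the kernel's feature map, $\lambda$ is the regularization parameter, and $\bar r$ is the average distance of the data to the subspace. They showed that, whatever the labels, the optimal SVM objective rises by at most $\bar r/\sqrt\lambda$. They also asked which subspace loses the least, and observed that their bound points to minimizing the sum of distances.

In this paper we replace that bound by one which is tight on every instance. Let $\opt_D$ be the smallest rise that any $D$-dimensional feature map can guarantee for all labelings, including noisy ones, of $m$ given inputs with Gram matrix $K$. Define
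\begin{equation}\label{eq:Gamma}
\Gamma_N=\inf\Big\{\frac1m\sum_{i=1}^m\min\{s_i,1\}\;:\;s>0,\ \ K-2\lambda m\diag(s)\text{ has at most $N$ positive eigenvalues}\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that for all $N\ge D+2$,
\[
\frac1{1024}\Big(1-\frac{D+2}{N+1}\Big)^4\,\Gamma_N\;\le\;\opt_D\;\le\;\Gamma_D .
\]
Nothing is assumed about the kernel, the data or $\lambda$. The lower bound applies to arbitrary features, whether or not they are projections.

The constraint in \eqref{eq:Gamma} is not convex, but nearly optimal features can still be found by convex optimization. They are a projection, except that some examples may be \emph{trimmed}, meaning left out of training. For the Gaussian kernel with $N\ge1/(2\lambda)$ no trimming is needed, and a plain projection competes with every feature map. In general we show that trimming is unavoidable. We also show that kernel PCA and the sum-of-distances rule can both have error close to $1/2$ where a single well-chosen feature has error $O(1/\sqrt m)$.

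{\bf Related Work}
The closest bound we know of is due to \citet{YLMJZ12}. For Nystr\"om projections with Gram matrix $\tilde K$, and losses of slope at most one, they bound the rise by $\|K-\tilde K\|_2/(2\lambda m)$. This quantity is minimized by kernel PCA. \citet{CMT10} bound the change in the predictor using the same norm, and \citet{Bach13}, \citet{SGT18} and \citet{DDMR24} give statistical upper bounds in terms of the spectrum. As for lower bounds, \citet{CMS15} construct kernels on which low-rank ridge regression fails, and \citet{KMS20} bound the dimension of arbitrary feature maps for the squared loss. We know of no earlier matching upper and lower bounds for the SVM objective on each instance. Work on evaluating features quickly \citep{AKK20,MSW26} addresses a complementary question.

Our proofs borrow several ideas. Low-rank plus diagonal decompositions come from factor analysis \citep{Shapiro82}, and diagonal domination of a quadratic form on the cube from the little Grothendieck theorem \citep{Pisier12}. Our weights are a thresholded and capped relative of Lewis weights \citep{Lewis78,CP15} and of the scalings of \citet{Barthe98} and \citet{Forster02}. Lemma~\ref{lem:spread} is a variant of the theorem of \citet{Kashin77}. The use of the Borsuk--Ulam theorem for lower bounds is classical in approximation theory \citep{HR65,Pinkus85}.

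\section{Kernel Projections and Trimming}\label{sec:projections}

Fix $\lambda>0$, inputs $x_1,\dots,x_m$, and a kernel with feature map $\phi$ into a Hilbert space $\H$. Write $\phi_i=\phi(x_i)$, which we assume is nonzero, $K_{ij}=\inner{\phi_i,\phi_j}$ and $\kappa=\max_iK_{ii}$. For the Gaussian kernel, $\kappa=1$.

A \emph{labeling} is a vector $\eta\in[-1,1]^m$, which specifies random labels $y_i\in\{\pm1\}$ with $\E y_i=\eta_i$. An ordinary training set has a \emph{hard} labeling, $\eta\in\{\pm1\}^m$. Fractional values describe noisy labels or repeated inputs. The SVM objective is
\[
p(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\E\big(1-y_i\inner{w,\phi_i}\big)_+,\qquad p^*=\min_wp(w).
\]
By a $D$-dimensional feature map we mean any list $\tilde\phi_1,\dots,\tilde\phi_m\in\R^D$. Using it in place of the $\phi_i$ gives an objective $\tilde p$ with minimum $\tilde p^*$. The \emph{error} of the map is $\max_\eta(\tilde p^*-p^*)$, and $\opt_D$ is the infimum of the errors of all $D$-dimensional maps. Every error is at most $1$, since $\tilde p(0)=1$.

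For an orthogonal projection $P$ on $\H$, let $P^\perp=I-P$ and $\tilde K_{ij}=\inner{P\phi_i,P\phi_j}$. Put $r_i=\|P^\perp\phi_i\|$ and $\bar r=\frac1m\sum_ir_i$. The result we set out to improve is the following.

\begin{claim}[Cotter, Keshet and Srebro, Theorem 1]\label{claim:cks}
For $\tilde\phi_i=P\phi_i$ and every hard labeling, $p^*\le\tilde p^*\le p^*+\bar r/\sqrt\lambda$.
\end{claim}

We begin with a sharper and more flexible bound. To \emph{trim} a set $T$ of examples is to take $\tilde\phi_i=0$ for $i\in T$, keeping $\tilde\phi_i=P\phi_i$ for $i\notin T$.

\begin{theorem}\label{thm:upper}
For every projection $P$, trimmed set $T$ and labeling,
\begin{equation}\label{eq:upper}
\tilde p^*\le p^*+\frac{|T|}m+\frac1{2\lambda m^2}\max\big\{\beta^\top(K-\tilde K)\beta:\ \beta\in[-1,1]^m,\ \beta_i=0\text{ for }i\in T\big\}.
\end{equation}
In particular, suppose that $s\ge0$ satisfies
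\begin{equation}\label{eq:diag}
K-\tilde K\preceq2\lambda m\diag(s).
\end{equation}
Then without trimming, $p^*\le\tilde p^*\le p^*+\frac1m\sum_is_i$. After trimming $\{i:s_i>1\}$, we have $\tilde p^*\le p^*+\frac1m\sum_i\min\{s_i,1\}$.
\end{theorem}

\begin{proof}
Fix $w$. Let $\beta_i=\sign\inner{w,P^\perp\phi_i}$ for $i\notin T$, let $\beta_i=0$ otherwise, and put $v=\frac1m\sum_i\beta_iP^\perp\phi_i$. In passing from $p(w)$ to $\tilde p(Pw)$, the loss of a trimmed example rises by at most $1$, and that of any other example by at most $|\inner{w,P^\perp\phi_i}|$. The regularizer falls by $\frac\lambda2\|P^\perp w\|^2$. Hence
\[
\tilde p(Pw)-p(w)\le\frac{|T|}m+\inner{P^\perp w,v}-\frac\lambda2\|P^\perp w\|^2\le\frac{|T|}m+\frac{\|v\|^2}{2\lambda}.
\]
This proves \eqref{eq:upper}, because $\|v\|^2=\beta^\top(K-\tilde K)\beta/m^2$. Under \eqref{eq:diag}, the last term of \eqref{eq:upper} is at most $\frac1m\sum_{i\notin T}s_i$. Finally, if $T$ is empty then $p(Pw)\le\tilde p(w)$ for all $w$, so $p^*\le\tilde p^*$.
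\end{proof}

By Cauchy--Schwarz, \eqref{eq:diag} holds with $s_i=r_i\bar r/(2\lambda)$. This replaces the error $\delta=\bar r/\sqrt\lambda$ of Claim~\ref{claim:cks} by $\delta^2/2$. Constant weights give the spectral bound of \citet{YLMJZ12}. The larger gain, to which we turn next, comes from choosing $s$ and $P$ together.

Trimming gives up the inequality $p^*\le\tilde p^*$, but it is only needed during training. A trimmed example is charged a loss of exactly $1$. So if $\tilde w$ minimizes $\tilde p$, the ordinary predictor $f(x)=\inner{\tilde w,P\phi(x)}$ has regularized objective at most $\tilde p^*$ under the ramp loss $\min\{1,(1-yf(x))_+\}$. This loss in turn bounds the classification error.

\section{Factor Features}\label{sec:factor}

Any positive weights $s$ determine a projection satisfying \eqref{eq:diag}. Define $\Psi:\H\to\R^m$ and an $m\times m$ matrix $M$ by
\[
(\Psi w)_i=\frac{\inner{w,\phi_i}}{\sqrt{2\lambda ms_i}},\qquad M=\Psi\Psi^*=\frac{\diag(s)^{-1/2}K\diag(s)^{-1/2}}{2\lambda m}.
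\]
Let $P_s$ project onto the eigenvectors of the weighted covariance $\Psi^*\Psi$ with eigenvalue above $1$. Then $\|\Psi P_s^\perp\|\le1$, so $\Psi P_s^\perp\Psi^*\preceq I$, which is \eqref{eq:diag}. The rank of $P_s$ is the number of eigenvalues of $M$ above $1$. By Sylvester's law of inertia, this is the number of positive eigenvalues of $K-2\lambda m\diag(s)$. Theorem~\ref{thm:upper} therefore gives
\begin{equation}\label{eq:easy}
\opt_D\le\Gamma_D.
\end{equation}

To choose the weights, write $s_i=e^{t_i}$, and let $\mu_1(t),\dots,\mu_m(t)$ be the eigenvalues of $M$. Let $h(z)=e^z$ for $z\le0$ and $h(z)=1+z$ for $z\ge0$. Thus $h$ is convex and $h'(t_i)=\min\{s_i,1\}$. Given $\gamma>0$, which acts as a price per dimension, we minimize
\begin{equation}\label{eq:F}
F(t)=\sum_{i=1}^mh(t_i)+\gamma\sum_{j=1}^m\log\max\{\mu_j(t),1\}.
\end{equation}
Let $Q_>$ and $Q_\ge$ be the projections in $\R^m$ onto the eigenvectors of $M$ with eigenvalue $>1$ and $\ge1$, respectively.

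\begin{lemma}\label{lem:weights}
The function $F$ is convex. It has a minimizer at which some symmetric matrix $\Pi$ satisfies
\begin{equation}\label{eq:stationary}
Q_>\preceq\Pi\preceq Q_\ge\qquad\text{and}\qquad\gamma\,\Pi_{ii}=\min\{s_i,1\}\quad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
The second sum in \eqref{eq:F} is the maximum, over $k\ge0$ and orthonormal $v_1,\dots,v_k\in\H$, of $\log\det(\inner{\Psi v_j,\Psi v_l})_{j,l\le k}$. By the Cauchy--Binet formula, each determinant is a nonnegative combination of the functions $\exp(-\sum_{i\in J}t_i)$ with $|J|=k$. Its logarithm is thus convex or identically $-\infty$, and so $F$ is convex. The sublevel sets of $F$ are bounded, because for every $i$,
\begin{equation}\label{eq:coercive}
F(t)\ge t_i\qquad\text{and}\qquad F(t)\ge\gamma\log M_{ii}=\gamma\Big(\log\frac{K_{ii}}{2\lambda m}-t_i\Big).
\end{equation}

For a positive integer $q$, consider the differentiable function
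\[
F_q(t)=\sum_ih(t_i)+\frac\gamma q\log\det(I+M^q).
\]
We have $F\le F_q\le F+\gamma m(\log2)/q$. So $F_q$ has a minimizer $t^{(q)}$, and along a subsequence $t^{(q)}$ converges to a minimizer $t^*$ of $F$. Since $\partial M/\partial t_i=-\frac12(e_ie_i^\top M+Me_ie_i^\top)$, the vanishing of $\nabla F_q$ says that
\[
h'(t^{(q)}_i)=\gamma(\Pi_q)_{ii},\qquad\text{where }\Pi_q=M^q(I+M^q)^{-1}\text{ is evaluated at }t^{(q)}.
\]
Pass to a further subsequence along which $\Pi_q$ has a limit $\Pi$. This gives the equalities in \eqref{eq:stationary}.

For the inequalities, take a small $\theta>0$ and continuous functions $\chi_\pm:[0,\infty)\to[0,1]$, with $\chi_-=0$ on $[0,1+\theta]$ and $\chi_+=1$ on $[1-\theta,\infty)$. Choose them so that $\chi_-(M)=Q_>$ and $\chi_+(M)=Q_\ge$ at $t^*$. As $q\to\infty$, we have $\chi_-(z)-o(1)\le z^q/(1+z^q)\le\chi_+(z)+o(1)$ uniformly in $z\ge0$. Apply this to $M$ at $t^{(q)}$ and take the limit.
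\end{proof}

We call the weights given by Lemma~\ref{lem:weights} \emph{factor weights}. The \emph{factor features} are the projection $P_s$ with the set $\{i:s_i>1\}$ trimmed. With $n=\tr\Pi$, they have dimension at most $n$ and error at most $\gamma n/m$, by \eqref{eq:stationary} and Theorem~\ref{thm:upper}.

\paragraph{Well-Spread Subspaces}
It remains to show that $n$ can only be large when \emph{every} feature map does badly. For this we need a large subspace of the range of $\Pi$ in which no vector is concentrated on a small set of examples. We find one using the standard comparison inequalities for Gaussian processes (\citealp{Gordon85}; \citealp[Section 7.2]{Vershynin18}).

\begin{claim}[Gordon; Sudakov and Fernique]\label{claim:gordon}
Let $X_{a,v}$ and $Y_{a,v}$ be centered continuous Gaussian processes on a product of compact sets. Suppose that $\E(X_{a,v}-X_{a',v'})^2\le\E(Y_{a,v}-Y_{a',v'})^2$ for all indices, with equality when $a=a'$. Then
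\[
\E\min_a\max_vX_{a,v}\ge\E\min_a\max_vY_{a,v}\qquad\text{and}\qquad\E\max_{a,v}X_{a,v}\le\E\max_{a,v}Y_{a,v}.
\]
\end{claim}

\begin{lemma}\label{lem:spread}
Let $0\preceq\Pi\preceq I$ have diagonal entries $\pi_i>0$ and trace $n$, and let $0<\epsilon\le1-(D+2)/n$. The range of $\Pi$ contains a subspace $U$ of dimension $D+1$ in which every $u$ with $\|u\|^2=n$ satisfies
\begin{equation}\label{eq:spread}
\sum_i\min\{\sqrt{\pi_i}\,|u_i|,\ \pi_i\}\ge\frac{\epsilon^2n}{32}.
\end{equation}
\end{lemma}

\begin{proof}
Put $k=D+1$, so that $n-1\ge k+\epsilon n$. Call a set $J$ of coordinates \emph{light} if $\sum_{i\in J}\pi_i\le\epsilon^2n/12$. Write $u_J$ for $u$ with the coordinates outside $J$ set to zero. Let $G\in\R^{m\times k}$, $\zeta\in\R^m$ and $\omega\in\R^k$ have independent standard normal entries, and let $\xi=\Pi^{1/2}\zeta$.

We first treat the single vector $\xi$. Since $\E\xi_i^4=3\pi_i^2$, the Cauchy--Schwarz and Jensen inequalities give
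\[
\E\max_{J\text{ light}}\|\xi_J\|^2\le\Big(\frac{\epsilon^2n}{12}\Big)^{1/2}\Big(\E\sum_i\frac{\xi_i^4}{\pi_i}\Big)^{1/2}=\frac{\epsilon n}2.
\]
So $Z=\min_{J\text{ light}}\|\xi_{J^c}\|$ has $\E Z^2\ge n-\epsilon n/2$. It is a $1$-Lipschitz function of $\zeta$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality. Therefore
\begin{equation}\label{eq:Z}
\E Z-\sqrt k\ge\sqrt{k+\epsilon n/2}-\sqrt k\ge\frac{\epsilon\sqrt n}4.
\end{equation}

Next we pass to a subspace. Let $a=(z,J)$ range over unit vectors $z\in\R^k$ and light sets $J$, and let $v$ range over the unit ball of $\R^m$. Put $b=\Pi^{1/2}v_{J^c}$, so that $\|b\|\le1$, and define
\[
X_{a,v}=\inner{b,Gz},\qquad Y_{a,v}=\inner{b,\zeta}+\inner{z,\omega}.
\]
Expanding the squares gives
\[
\E(Y_{a,v}-Y_{a',v'})^2-\E(X_{a,v}-X_{a',v'})^2=2(1-\inner{b,b'})(1-\inner{z,z'}),
\]
which is nonnegative and vanishes when $a=a'$. With $B=\Pi^{1/2}G$, Claim~\ref{claim:gordon} and \eqref{eq:Z} yield
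\[
\E\min_{z,J}\|(Bz)_{J^c}\|\ge\E Z-\E\|\omega\|\ge\frac{\epsilon\sqrt n}4,\qquad
\E\|B\|_2\le\E\|\xi\|+\E\|\omega\|\le2\sqrt n.
\]
Hence some realization has $\min_{z,J}\|(Bz)_{J^c}\|\ge\frac\epsilon8\|B\|_2>0$. Its range $U$ has dimension $k$, and $\|u_{J^c}\|\ge\frac\epsilon8\|u\|$ for all $u\in U$ and all light $J$.

Finally, take $u\in U$ with $\|u\|^2=n$, and let $J=\{i:|u_i|>\sqrt{\pi_i}/2\}$. The $i$th term of \eqref{eq:spread} is at least $\pi_i/2$ if $i\in J$, and at least $2u_i^2$ otherwise. If $J$ is not light, the sum is at least $\epsilon^2n/24$. If $J$ is light, the sum is at least $2\|u_{J^c}\|^2\ge\epsilon^2n/32$.
\end{proof}

\section{Theoretical Comparison of Factor Features and Arbitrary Features}\label{sec:comparison}

We can now compare the factor features with the best feature map for the given inputs.

\begin{theorem}\label{thm:main}
Let $D\ge1$ and $N\ge D+2$, and put $\epsilon=1-\frac{D+2}{N+1}$ and $A=1024/\epsilon^4$. For every kernel, every set of inputs and every $\lambda>0$,
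\begin{equation}\label{eq:main}
\Gamma_N/A\le\opt_D\le\Gamma_D.
\end{equation}
Moreover, take any $g>A\opt_D$, and let $s$ be factor weights for $\gamma=mg/(N+1)$. Then $P_s$ has rank at most $N$, and for every labeling:
\begin{enumerate}
\item[(i)] the factor features satisfy $\tilde p^*\le p^*+g$;
\item[(ii)] the untrimmed projection $P_s$ satisfies $p^*\le\tilde p^*\le p^*+Lg$, where $L=\max\big\{1,\frac{\kappa g}{2\lambda(N+1)}\big\}$.
\end{enumerate}
If $\opt_D$ is defined using only hard labelings, then the left inequality of \eqref{eq:main}, (i) and (ii) hold with $\opt_D+D/m$ in place of $\opt_D$.
\end{theorem}

For example, $N=2D+3$ gives the absolute constant $A=2^{14}$, which we have not tried to optimize.

\begin{proof}
Let $\Pi$ be as in Lemma~\ref{lem:weights}, with diagonal entries $\pi_i$ and trace $n$. We will show that $n<N+1$. Suppose instead that $n\ge N+1$. Then Lemma~\ref{lem:spread} provides a subspace $U$. Fix an arbitrary feature map $\tilde\phi_1,\dots,\tilde\phi_m\in\R^D$.

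\emph{A labeling on which the features are useless.}
For each $q$, the map $u\mapsto\sum_i\tanh(qu_i)\tilde\phi_i$ is odd and continuous from the $D$-dimensional sphere $\{u\in U:\|u\|^2=n\}$ to $\R^D$. By the Borsuk--Ulam theorem it has a zero. Letting $q\to\infty$ along a subsequence, we obtain $u$ in this sphere and $\eta\in[-1,1]^m$ with
\begin{equation}\label{eq:balanced}
\sum_i\eta_i\tilde\phi_i=0,\qquad\eta_i=\sign u_i\quad\text{whenever }u_i\ne0.
\end{equation}
Under the labeling $\eta$, every $\tilde w$ has $\tilde p(\tilde w)\ge\frac1m\sum_i(1-\eta_i\inner{\tilde w,\tilde\phi_i})=1$. So $\tilde p^*=1$.

\emph{A good kernel predictor for the same labeling.}
By \eqref{eq:stationary}, $u$ lies in the range of $Q_\ge$. Hence the pseudoinverse $M^+$ satisfies $MM^+u=u$ and $u^\top M^+u\le n$. Put
\[
\rho=\frac{\epsilon^2}{16},\qquad w=\rho\sqrt{\frac\gamma{2\lambda m}}\;\Psi^*M^+u.
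\]
Then
\[
f_i:=\inner{w,\phi_i}=\rho\sqrt{\gamma s_i}\,u_i,\qquad\frac\lambda2\|w\|^2\le\frac{\rho^2\gamma n}{4m}.
\]
By \eqref{eq:balanced}, the loss of $w$ on example $i$ is $1-\min\{|f_i|,1\}$. By \eqref{eq:stationary}, both $s_i$ and $1$ are at least $\gamma\pi_i$. Since $\rho\le1$, it follows that
\[
\min\{|f_i|,1\}\ge\rho\gamma\min\{\sqrt{\pi_i}\,|u_i|,\ \pi_i\}.
\]
Summing over $i$ and using \eqref{eq:spread},
\begin{equation}\label{eq:gain}
1-p(w)\ge\frac{\gamma n}m\Big(\frac{\rho\epsilon^2}{32}-\frac{\rho^2}4\Big)=\frac{\gamma n}{Am}\ge\frac gA.
\end{equation}
Thus every $D$-dimensional feature map has error at least $g/A$. This contradicts $g>A\opt_D$.

\emph{The upper bounds.}
We now know that $n<N+1$. So $P_s$ has rank $\tr Q_>\le N$, and
\[
\Gamma_N\le\frac1m\sum_i\min\{s_i,1\}=\frac{\gamma n}m<g.
\]
Theorem~\ref{thm:upper} gives (i). Letting $g$ decrease to $A\opt_D$, and recalling \eqref{eq:easy}, gives \eqref{eq:main}.

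For (ii), note that $\Pi\preceq Q_\ge\preceq M$. If $s_i>1$, then $1=\gamma\pi_i\le\gamma K_{ii}/(2\lambda ms_i)$. Hence
\begin{equation}\label{eq:cap}
s_i\le L\quad\text{for all }i.
\end{equation}
So $s_i\le L\min\{s_i,1\}$, and Theorem~\ref{thm:upper} gives (ii).

\emph{Hard labelings.}
For fixed $u$, the solutions $\eta\in[-1,1]^m$ of \eqref{eq:balanced} form a polytope. At a vertex, the vectors $\tilde\phi_i$ with $|\eta_i|<1$ are linearly independent, so there are at most $D$ of them. Choose $y_i\in\{\pm1\}$ with $y_i\eta_i=|\eta_i|$. Since $(1-y_iz)_+\ge|\eta_i|-\eta_iz$ for all $z$, we get $\tilde p^*\ge\frac1m\sum_i|\eta_i|\ge1-D/m$. The bound \eqref{eq:gain} is unchanged. So $n\ge N+1$ forces $\opt_D+D/m\ge g/A$, and the rest of the argument is the same.
\end{proof}

Part (ii) has the same two-sided form as Claim~\ref{claim:cks}. Since no error exceeds $1$, it shows that a plain projection has error at most $g$ whenever $\kappa\min\{g,1\}\le2\lambda(N+1)$. In this range, the question of which subspace to use is settled up to the factor $A$ and the increase from $D$ to $N$.

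The term $D/m$ cannot be removed for hard labelings. Large multiples of the indicators of $D$ examples bring $\tilde p^*$ arbitrarily close to $1-D/m$ for every hard labeling, while $p^*\to1$ as $\lambda\to\infty$.

\paragraph{Other Losses}
The same features are nearly optimal for any nonnegative, convex, nonincreasing, $1$-Lipschitz margin loss $\ell$ with $\ell(0)\le1$ and $c=\ell(0)-\ell(1)>0$, such as the logistic loss. The proof of Theorem~\ref{thm:upper} is unchanged. Under \eqref{eq:balanced}, Jensen's inequality gives $\tilde p^*=\ell(0)$. Also $\ell(|z|)\le\ell(0)-c\min\{|z|,1\}$, so the calculation in \eqref{eq:gain} gives $\ell(0)-p(cw)\ge c^2g/A$. Hence \eqref{eq:main}, (i) and (ii) hold with $A/c^2$ in place of $A$.

\paragraph{Computing the Weights}
An approximate minimizer of $F$ costs only one more dimension and a factor of two. Below, $t+\theta$ denotes $t$ with $\theta$ added to each coordinate.

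\begin{proposition}\label{prop:compute}
In the setting of Theorem~\ref{thm:main}, let $\theta=1/(10(N+1))$. Suppose that $F(t)\le\min F+\gamma\theta/10$ and that $t_i\le\log L$ for all $i$. For the weights $s_i=e^{t_i+\theta}$, the projection $P_s$ has rank at most $N+1$. Its error is at most $2g$ with trimming, and at most $2Lg$ without.
\end{proposition}

\begin{proof}
Let $H(t)=\sum_ih'(t_i)$, and let $t^*$ be the minimizer from Lemma~\ref{lem:weights}. We showed above that $H(t^*)<\gamma(N+1)$. By optimality, $(-h'(t_i^*))_i$ is a subgradient at $t^*$ of the second term of \eqref{eq:F}. Therefore
\[
\frac{\gamma\theta}{10}\ge F(t)-F(t^*)\ge\sum_i\big[h(t_i)-h(t_i^*)-h'(t_i^*)(t_i-t_i^*)\big]\ge\theta\big(H(t-\theta)-H(t^*)\big).
\]
The last step adds the inequalities $h(t_i)\ge h(t_i-\theta)+\theta h'(t_i-\theta)$ and $h(t_i-\theta)\ge h(t_i^*)+h'(t_i^*)(t_i-\theta-t_i^*)$. It follows that
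\[
\sum_i\min\{s_i,1\}=H(t+\theta)\le e^{2\theta}H(t-\theta)\le e^{2\theta}\gamma(N+1.1)\le\gamma(N+1.5).
\]
Together with $s_i\le e^\theta L\min\{s_i,1\}$ and Theorem~\ref{thm:upper}, this gives both error bounds.

Let $r$ be the rank of $P_s$. Moving from $t$ to $t+\theta$ multiplies $M$ by $e^{-\theta}$. This lowers $r$ of the logarithms in \eqref{eq:F} by exactly $\theta$, and raises none. Hence
\[
-\gamma\theta/10\le F(t+\theta)-F(t)\le\theta H(t+\theta)-\gamma\theta r,
\]
and so $r\le N+1.6$.
\end{proof}

We may assume that $g\le1$ and $N\le m$. By \eqref{eq:coercive} and \eqref{eq:cap}, $t^*$ lies in the box
\[
\log\frac{K_{ii}}{2\lambda m}-\frac{F(0)}\gamma\le t_i\le\log L.
\]
The function $F$ is $m(1+\gamma)$-Lipschitz in the maximum norm. Differentiating a maximizing determinant in the proof of Lemma~\ref{lem:weights} gives the subgradient $(h'(t_i)-\gamma(Q_>)_{ii})_i$. Projected subgradient descent on the box therefore reaches the required accuracy with a number of eigendecompositions polynomial in $m$, $1/g$ and $\max_i|\log(K_{ii}/\lambda)|$.

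The value of $\opt_D$ need not be known. Try $g=1,\frac12,\frac14,\dots$ until $g$ falls below a tolerance $\tau$, and among the results of rank at most $N+1$ keep the one with the smallest $\sum_i\min\{s_i,1\}$ (or the zero map, if there is none). After trimming, its error is at most $\max\{4A\opt_D,2\tau\}$.

\section{Examples}\label{sec:examples}

Our first example shows that the earlier bounds can select the wrong subspace. Kernel PCA minimizes $\sum_ir_i^2$, and with it the spectral bound. The bound of Claim~\ref{claim:cks} is smallest for the subspace minimizing $\sum_ir_i$.

\begin{proposition}\label{prop:pca}
Let $N\ge1$ and $k\ge2$ be integers, and put $m=k^2+N(k+1)$ and $\lambda=1/k$. There are $m$ inputs with the following property under the Gaussian kernel. Every rank-$N$ projection minimizing $\sum_ir_i^2$ or $\sum_ir_i$ has error greater than $\frac12-3N/k$, while some rank-one projection has error less than $3N/k$.
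\end{proposition}

\begin{proof}
Take the $k^2$ vertices of a regular simplex, scaled so that distinct vertices have kernel value $1/k$. Add $N$ further sites, each repeated $k+1$ times. We first work in the limit where the sites are infinitely far from each other and from the simplex. Then $K$ is block diagonal. The simplex block has top eigenvalue $\mu=k+1-1/k$, and its other eigenvalues are below $1$. Each site has eigenvalue $k+1>\mu$.

The span of the sites is thus the unique minimizer of $\sum_ir_i^2$. It is also the unique minimizer of $\sum_ir_i$, since $r_i\ge r_i^2$ always, with equality for this subspace. Label every example $+1$. The simplex is projected to zero, so $\tilde p^*\ge k^2/m$. Let $w$ be the sum of the simplex feature vectors divided by $\mu$. It has margin $1$ on the simplex, and $\|w\|^2=k^2/\mu\le k$. So $p^*\le\frac12+N(k+1)/m$, and the error is at least $\frac12-2N(k+1)/m>\frac12-3N/k$.

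Now project onto $w$. The matrix $K-\tilde K$ is dominated by the diagonal matrix with entries $1$ on the simplex and $k+1$ on the sites. By Theorem~\ref{thm:upper}, the error is at most $(k^2+N(k+1)^2)/(2\lambda m^2)<3N/k$.

To return to finite distances, realize the feature vectors as the columns of $K^{1/2}$ inside $\R^{m+N}$. All the quantities above are continuous in $K$ and in the projection, the projections form a compact set, and the limiting minimizer is unique. Both strict inequalities therefore hold once the sites are far enough away.
\end{proof}

For fixed $N\ge3$, Theorem~\ref{thm:main} with $D=1$ shows that factor features of dimension $N$ have error $O(1/\sqrt m)$ on these inputs. Both earlier rules have error at least $\frac12-o(1)$. Here $\lambda\approx1/\sqrt m$, a customary amount of regularization.

Our second example shows that, for unrestricted $\lambda$, projections alone cannot achieve part (i) of Theorem~\ref{thm:main}.

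\begin{proposition}\label{prop:trim}
Let $k\ge2$, $m=k^2$ and $\lambda=1/6$. There are $m$ feature vectors for which $\Gamma_1\le1/k$, while every untrimmed projection of rank $N$ has error at least $(1-N/k)/48$.
\end{proposition}

\begin{proof}
Let $e_0,\dots,e_k$ be orthonormal. Take $m-k$ copies of $e_0$, together with $\phi_j=m(e_0/\sqrt k+e_j)$ for $j=1,\dots,k$. Weights tending to zero on the copies, and large weights on the $\phi_j$, show that $\Gamma_1\le k/m=1/k$.

For $J\subseteq\{1,\dots,k\}$, label $\phi_j$ with $-1$ if $j\in J$, and label all other examples $+1$. Put $c=1/m+1/\sqrt k$ and $w^*=e_0-c\sum_{j\in J}e_j$. This vector has margin exactly $1$ on the copies and on $J$, and margin above $1$ elsewhere. Moreover,
\[
\lambda w^*=\alpha_0e_0-\alpha\sum_{j\in J}\phi_j,\qquad
\alpha=\frac{\lambda c}m\le\frac1m,\qquad
\alpha_0=\lambda\Big(1+\frac{c|J|}{\sqrt k}\Big)\le\frac12\le\frac{m-k}m.
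\]
So $0$ is a subgradient of $p$ at $w^*$, and $w^*$ is optimal. For a projection $P$, the value $\tilde p^*$ is the minimum of $p$ on the range of $P$. Strong convexity then gives $\tilde p^*-p^*\ge\frac\lambda2\|P^\perp w^*\|^2$. For a uniformly random $J$,
\[
\E\|P^\perp w^*\|^2\ge\frac{c^2}4\sum_{j=1}^k\|P^\perp e_j\|^2\ge\frac{k-N}{4k},
\]
so some $J$ gives the stated error.
\end{proof}

This example also separates our problem from that of approximating $K$ in a matrix norm. If $\tilde K$ has rank below $k$, it annihilates a unit vector $\beta$ supported on the examples $\phi_1,\dots,\phi_k$, and then $\beta^\top(K-\tilde K)\beta\ge m^2$. The spectral bound and the untrimmed form of \eqref{eq:upper} are thus vacuous at every rank below $k$, although $\opt_1\le1/k$.

\section{Relationship to the Taylor Features}

For the Gaussian kernel of bandwidth $\sigma$ on $\R^d$, the degree-$r$ Taylor features of \citet{CKS11} are a projection of rank $D=\binom{d+r}r$. With $z_i=\|x_i\|^2/\sigma^2$, their residuals are
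\[
\|P^\perp\phi_i\|^2=e^{-z_i}\sum_{j>r}\frac{z_i^j}{j!}\le\frac{z_i^{r+1}}{(r+1)!}.
\]
Choose any radius $R$ and trim the examples outside it. By \eqref{eq:upper} and the triangle inequality,
\[
\tilde p^*\le p^*+\frac{|\{i:\|x_i\|>R\}|}m+\frac{(R/\sigma)^{2r+2}}{2\lambda\,(r+1)!}.
\]
When all inputs lie within radius $R$, this error is half the square of the one obtained from Claim~\ref{claim:cks} with the same residual estimate.

Theorem~\ref{thm:main} supplies a benchmark from the other side. On every data set, the Taylor features have error at least $2^{-14}\Gamma_{2D+3}$, and so does every fixed draw of $D$ random Fourier features. This comparison concerns the number of features only. Factor features are built from the Gram matrix, whereas Taylor features need no preprocessing and preserve sparsity. We make no claim of an advantage in running time.

\section{Summary}

The smallest rise in the SVM objective that $D$ explicit features can guarantee is governed, on every instance, by the low-rank plus diagonal quantity \eqref{eq:Gamma}. A reweighted and trimmed kernel PCA, found by convex optimization, attains it up to a constant factor with proportionally more features. When $2\lambda(N+1)\ge\kappa$, a plain projection of rank $N$ suffices.

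As in Claim~\ref{claim:cks}, these guarantees are uniform over labelings. Our lower bound does not restrict features that depend on the labels, or random features judged on one labeling fixed in advance. We leave open the characterization of the best \emph{untrimmed} projection for very small $\lambda$, and the correct dependence of $A$ on $\epsilon$.

\end{document}
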